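# Branch-and-Bound Trees of Dimension-Free Size for the Surrogate Dual in Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the surrogate dual of a mixed integer program with LP-based branch-and-bound on general split disjunctions. Suppose that the dual value is finite, and that the constraints which are not aggregated define a product of multiple choice sets, bounded integer intervals and a polytope of continuous variables. Let $\Gamma$ bound the change in cost caused by altering one choice or moving one integer variable by a unit. We prove that some tree of depth $O(\log^2(1/\varepsilon))$ has a bound of at least the surrogate dual value minus $\varepsilon\Gamma$. This depth is independent of the number of variables, the number of constraints and the size of the data. If there are no continuous variables and the costs are integers of modulus at most $C$, depth $O(\log^2C)$ suffices with no loss. The exponent two cannot be replaced by any number below one, and no dimension-free bound holds for two surrogate constraints.

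## 1 Introduction

We study programs of the form

$$\min\{cx\mid Ax\ge b,\ x\in X\},\tag{MIP}$$

where $X$ is compact and carries the integrality conditions. We write $v(\cdot)$ for an optimal value. A multiplier $u\ge0$ gives the *surrogate relaxation*

$$\min\{cx\mid u(Ax-b)\ge0,\ x\in X\},\tag{SR(u)}$$

and the *surrogate dual* [8, 12] has value $v(SD):=\sup_{u\ge0}v(SR(u))$. Put $V_\alpha(u):=\max\{u(Ax-b)\mid x\in X,\ cx\le\alpha\}$. Then

$$v(SD)>\alpha\iff V_\alpha(u)<0\ \text{ for some }u\ge0.\tag{1}$$

Boland, Eberhard and Tsoukalas [2] build a trust region method on this test. On hard multiple choice knapsack problems, they find that the cut $cx\ge v(SD)$ speeds up an LP-based solver by orders of magnitude. On the other hand, the dual is NP-hard [3], and in the experiments of [4] it tends to be strong only on small instances.

This raises a basic question about the use of surrogate bounds in enumeration [16]. Does the surrogate dual contain information that LP-based branching cannot obtain from a small tree? For branching on single variables it does. For odd $n$, such a tree needs exponentially many leaves to improve the LP bound of $\min\{\sum x_j\mid2\sum x_j\ge n,\ x\in\{0,1\}^n\}$ (see [11]), while the surrogate dual is exact. We show that general split disjunctions reverse the answer.

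Call $X$ *simple* if it is a product of multiple choice sets $\{x\in\{0,1\}^J\mid\sum_jx_j=1\}$, bounded integer intervals, and possibly a polytope of continuous variables. The test problems of [2] have this form. Let $\Gamma>0$ bound $|c_j|$ for the interval variables, and $|c_j-c_k|$ within each multiple choice set. Rounding a basic solution shows that $v(SD)$ exceeds the LP value by at most $\Gamma$, so $\Gamma$ is the scale of the possible improvement. For simple $X$ we prove the following.

- If $v(SD)$ is finite, a tree of depth $O(\log^2(1/\varepsilon))$ has bound at least $v(SD)-\varepsilon\Gamma$. The data may be arbitrary real numbers, and the implied constant is absolute (Theorem 2).
- For pure integer programs with integer costs of modulus at most $C$, a tree of depth $O(\log^2C)$ has bound at least $v(SD)$ (Theorem 1).
- Depth almost linear in $\log(1/\varepsilon)$, or in $\log C$, can be necessary. With two surrogate constraints, $2^{n^{\Omega(1)}}$ leaves can be necessary even for zero-one costs (Proposition 2).

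The method also shows that every integer program with bounded variables, a rational objective and $d$ integer rows with entries of modulus at most $C$ is solved by a tree of depth $O(d^5\log^2(dC))$ (Corollary 1). These are existence results. The trees depend on the optimal values of subproblems, and some disjunctions have large coefficients.

Branching on sums of variables is known to help on particular knapsack families [18]. For integer costs, two general techniques come closest to our results. Aggregating equal columns leaves a number of integer variables polynomial in $C$ (see [15] for refinements). When $X$ is a box, branching on flat directions [13] then gives a depth polynomial in $C$. Alternatively, the halving argument that Beame et al. [1] use for Tseitin formulas adapts to give depth $O(\log^2(nC))$ for binary variables. We know of no earlier bound that is both polylogarithmic and independent of $n$.

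Our proof adds three ideas to the halving argument. A proximity estimate in the manner of Eisenbrand and Weismantel [5] replaces all but a bounded core of the variables by an orthant. Directions in which the LP can move far are removed along a short chain of sublattices, using a rounding step in the spirit of Gomory [9]. Finally, for real costs, a duality gap forces nearly all of the relevant costs to lie close to an arithmetic progression. Dichotomies of this last kind are familiar from dense subset sum [6].

Section 2 fixes the model. Section 3 treats integer costs, Section 4 treats arbitrary costs, and Section 5 gives the lower bounds.

## 2 Trees and Their Bounds

**Definition 1** *A* tree *is a finite binary tree whose inner nodes carry disjunctions $\pi x\le\pi_0\ \vee\ \pi x\ge\pi_0+1$, where $\pi,\pi_0$ are integer and $\pi$ vanishes on the continuous variables. Its* bound *is the least value, over its leaves, of the LP relaxation of (MIP) with the inequalities on the path to that leaf added. It* refutes *a set $Q$ if no point of $Q$ satisfies all inequalities on a path to a leaf. The least depth of a tree refuting $Q$ is $\operatorname{dep}(Q)$.*

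A tree refutes $Q$ exactly when it refutes the projection of $Q$ onto the integer variables. The next two lemmas are standard, and their proofs are in the Appendix.

**Lemma 1** *Let $Q$ be a set in the space of the integer variables.*

1. *If $\Phi$ is an affine map with integer coefficients and $\Phi(Q)\subseteq Q'$, then a tree refuting $Q'$ yields a tree of the same shape refuting $Q$.*
2. *If $G$ is an integer matrix with $d$ rows and $\|Gx\|_\infty\le B$ on $Q$, where $B\ge2$, then $\operatorname{dep}(Q)\le O(d\log B)+\max_{t\in\mathbb Z^d}\operatorname{dep}(Q\cap\{Gx=t\})$.*
3. *If $h$ is rational and $\theta$ is real, there is a disjunction with $hx<\theta$ on one side and $hx\ge\theta$ on the other.*

**Lemma 2** *Consider a list of vectors in $\mathbb Z^d$ with entries of modulus at most $\Delta$, and let $K:=(2d\Delta+1)^d$.*

1. *If the list sums to zero and no proper nonempty sublist does, then it has at most $K$ terms.*
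2. *If its sum $s$ satisfies $\|s\|_\infty\le\Delta$, then some sublist with fewer than $K$ terms has sum $s$.*

Let $P$ be the convex hull of a simple set without continuous variables, and let $z$ be a vertex of $P$. In each multiple choice block, delete the coordinate chosen by $z$. Replace each interval variable by its distance from $z$. In these *standard coordinates*, $P$ becomes a product $Y$ of simplices $\{y\ge0\mid\sum y_e\le1\}$ and intervals $[0,U]$. A linear function minimized at $z$ has nonnegative coefficients in these coordinates.

We call the coordinates $e$ *options*. A simplex is one *slot*, and $[0,U]$ is regarded as $U$ identical slots with one option each. An integer point of $Y$ takes at most one option in each slot.

We often use the following fact. A vertex of a polytope cut by $k$ further constraints lies on a face of the polytope of dimension at most $k$. If the polytope is a product, this point is at a vertex of all but at most $k$ factors.

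## 3 On the Depth of Trees for Few Integer Rows

In the next three lemmas, $Y$ is a product of simplices, intervals $[0,U]$ and half-lines $\mathbb R_+$. The vector $r\ge0$ is rational. The integer matrix $G$ has $d$ rows and entries of modulus at most an integer $\Delta\ge2d$, and $K=(2d\Delta+1)^d$. For $s\in\mathbb Z^d$ put

$$\varphi_Y(s):=\min\{ry\mid y\in Y\text{ integer},\ Gy=s\}\in[0,+\infty],$$

$$\mathcal B(Y,s):=\{y\in Y\mid Gy=s,\ ry<\varphi_Y(s)\}.$$

The set $\mathcal B(Y,s)$ contains no integer point, and we wish to refute it.

**Lemma 3** *Let $Y=Y'\times Y''$, and split $G$, $r$ and $y$ accordingly. Suppose $\|G'y'\|_\infty\le B$ on $\mathcal B(Y,s)$, where $B\ge2$. There is a tree of depth $O(d\log B)$ with the following property. Each leaf has a vector $t\in\mathbb Z^d$, $\|t\|_\infty\le B$, such that the points of $\mathcal B(Y,s)$ at that leaf either all satisfy $y'\in\mathcal B(Y',t)$ or all satisfy $y''\in\mathcal B(Y'',s-t)$.*

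**Proof.** Fix $t=G'y'$ by Lemma 1. If $\varphi_{Y'}(t)=+\infty$, the first alternative holds. Otherwise branch on whether $r'y'<\varphi_{Y'}(t)$. If this holds, we again have the first alternative. If it fails, the second follows from $\varphi_Y(s)\le\varphi_{Y'}(t)+\varphi_{Y''}(s-t)$. ■

**Lemma 4** *Let $Y$ have $N$ factors, each a simplex with at most $U$ options or an interval of length at most $U$, where $N,U\ge1$. Then $\operatorname{dep}\mathcal B(Y,s)=O(d\log^2(NU\Delta))$.*

**Proof.** Divide the factors into halves and apply Lemma 3 with $B=NU\Delta$. After $\lceil\log_2N\rceil$ repetitions, one factor remains.

If it is an interval, fix its variable. If it is a simplex, branch on whether the sum of half of its options is at most $0$ or at least $1$. Each side forces one half to vanish. Repeat until one option is left, and fix that option. In both cases, $O(\log 2U)$ levels leave only integer points. ■

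**Lemma 5** *Let $G$ have distinct columns forming a set $V$, let $Y=\mathbb R_+^V$, and suppose $\|s\|_\infty\le2K^3\Delta$. Then $\operatorname{dep}\mathcal B(Y,s)=O(d^5\log^2\Delta)$.*

**Proof.** We describe one stage of a recursion, for arbitrary $s\in\mathbb Z^d$. Write $\Lambda(V)$ for the lattice generated by $V$, and assume $\mathcal B(Y,s)\ne\emptyset$.

If $s\notin\Lambda(V)$, some $\mu$ has $\mu G$ integer and $\mu s\notin\mathbb Z$ [17, Corollary 4.1a]. One disjunction on $\mu Gy$ then suffices. So let $s\in\Lambda(V)$.

Take a basic optimal solution $y^*$ of $\min\{ry\mid Gy=s,\ y\ge0\}$, and replace $r$ by the optimal reduced costs. This leaves $\mathcal B(Y,s)$ unchanged and gives $r\ge0$, $ry^*=0$ and $\theta:=\varphi_Y(s)\in(0,+\infty]$. Put $R:=(2d^2\Delta+1)^d$ and

$$L:=\{v\in V\mid r_v<\theta/R\},\qquad L_0:=\{v\in L\mid-v\in\operatorname{cone}L\}.$$

If $L_0$ has the same span as $V$, then $\operatorname{cone}L$ equals that span, and hence $L_0=L$.

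We claim that $\Lambda(L_0)\ne\Lambda(V)$. Suppose otherwise, so that $L_0=L$. For each $v\in L$, some positive integer multiple of $-v$ is a sum of elements of $L$. Adding copies of $v$ shows that $-v$ is also such a sum. Therefore every vector of $\Lambda(V)$ is a sum of elements of $L$.

The vector $s-G\lfloor y^*\rfloor$ lies in $\Lambda(V)$ and has norm at most $d\Delta$. By Lemma 2 it is a sum of fewer than $R$ elements of $L$. Adding these to $\lfloor y^*\rfloor$ gives an integer solution of cost below $\theta$. This contradiction proves the claim.

Next we bound the variables outside $L_0$ on $\mathcal B(Y,s)$. Those outside $L$ have sum less than $R$. The variables in $L$ therefore represent a vector of norm at most $\|s\|_\infty+R\Delta$. Every nonnegative linear dependence in $L$ is supported on $L_0$. So, among nonnegative representations of that vector, the sum over $L\setminus L_0$ is bounded and is maximized at a basic solution. Cramer's rule gives

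$$\sum_{v\in L\setminus L_0}y_v\le d\cdot d!\,\Delta^{d-1}(\|s\|_\infty+R\Delta).$$

Apply Lemma 3 with $Y'=\mathbb R_+^{V\setminus L_0}$. In the first alternative, $y'$ lies in a box $[0,U]^{V\setminus L_0}$ given by these estimates. Restricting $Y'$ to the box can only increase $\varphi_{Y'}$, so Lemma 4 finishes this branch. In the second alternative, begin a new stage with $L_0$ and $s-t$.

The rank of $V$ drops at most $d$ times. At every other stage, the determinant of $\Lambda(V)$ at least doubles. This determinant lies between $1$ and $(\sqrt d\,\Delta)^d$, so there are $O(d^2\log\Delta)$ stages.

A stage that preserves the rank adds at most $R\Delta$ to $\|s\|_\infty$. Any other stage multiplies $\|s\|_\infty+1$ by at most $\Delta^{O(d)}$. All the bounds $B$ and $U$ are therefore $\Delta^{O(d^2)}$, and each stage uses $O(d^3\log\Delta)$ levels. Lemma 4 is used at most once on a path, with $N\le K$, and contributes $O(d^5\log^2\Delta)$ levels. ■

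**Proposition 1** *Let $X^0$ be simple with no continuous variables. Let $G$ be an integer matrix with $d$ rows and entries of modulus at most an integer $C\ge2$. For $g\in\mathbb Z^d$ put $F:=\{x\in X^0\mid Gx=g\}$. If a compact convex set $Q\subseteq\{x\in\operatorname{conv}X^0\mid Gx=g\}$ is disjoint from $\operatorname{conv}F$, then*

$$\operatorname{dep}(Q)=O(d^5\log^2(dC)).$$

**Proof.** Assume $Q\ne\emptyset$. Strict separation gives a rational $h$ with $hx<\min_Fh$ on $Q$; take $h=0$ if $F$ is empty. Let $x^*$ be an optimal vertex of $\min\{hx\mid x\in\operatorname{conv}X^0,\ Gx=g\}$. For some rational $\lambda$, the point $x^*$ minimizes $r:=h-\lambda G$ over $\operatorname{conv}X^0$.

At most $d$ blocks of $x^*$ are not at a vertex. For each such interval variable we have $r_j=0$, and we branch on $x_j\le\lfloor x_j^*\rfloor$. At each resulting node, the restricted product has a vertex $z$ that minimizes $r$ and satisfies $\|G(x^*-z)\|_\infty\le\Delta:=2dC$. In standard coordinates at $z$, the remaining part of $Q$ lies in $\mathcal B(Y,s)$, where $r\ge0$ and $\|s\|_\infty\le\Delta$.

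Call a block *short* if it is a simplex or an interval of length less than $K$. For each column vector $v$, consider the slots of short blocks that have an option with column $v$. Mark the $K$ slots offering $v$ at the least cost $r_e$, or all of them if there are fewer. The *core* consists of the blocks with a marked slot. There are at most $K$ distinct columns, so the core has at most $K^2$ blocks.

Within each core simplex, add together the coordinates with equal columns. Outside the core, add together all coordinates with equal columns, and let each sum range over $\mathbb R_+$. Give each new coordinate the least cost among its summands. This defines an integer linear map from $Y$ into a product $\hat Y$. The map preserves $Gy$ and does not increase the cost.

We claim that $\varphi_{\hat Y}(s)\ge\varphi_Y(s)$. By Lemma 2, an integer solution in $\hat Y$ can be reduced to fewer than $K$ units at no greater cost. Realize its core units by their cheapest options. Now take in turn each unit outside the core, say with column $v$.

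- If its cost comes from an interval of length at least $K$, place the unit in that interval.
- Otherwise, $K$ slots were marked for $v$, each offering $v$ at no greater cost. One of them is still free, and we place the unit there.

This proves the claim, so $\mathcal B(Y,s)$ maps into $\mathcal B(\hat Y,s)$. Apply Lemma 3 to separate the core from the orthant, with $B=K^3\Delta$. Lemmas 4 and 5 complete the tree. ■

**Theorem 1** *Let $X=\{x\in X^0\mid Dx\le f\}$, where $X^0$ is simple with no continuous variables and $D$ has $d-1\ge0$ rows. Suppose $c,D,f$ are integer, and the entries of $c$ and $D$ have modulus at most $C\ge2$. Then for all $A$ and $b$, some tree of depth $O(d^5\log^2(dC))$ has bound at least $v(SD)$.*

**Proof.** Let $\alpha:=v(SD)-1$, or $\alpha:=\max\{cx\mid x\in X^0\}$ if $v(SD)=+\infty$. Branch on $cx\le\alpha\ \vee\ cx\ge\alpha+1$. Only the first child needs further branching.

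By (1), some $u\ge0$ has $V_\alpha(u)<0$. Add bounded integer slacks to $cx\le\alpha$ and $Dx\le f$, obtaining $d$ equations. The slacks are integer affine functions of $x$. Let $Q$ consist of the points of the continuous relaxation of these equations with $u(Ax-b)\ge0$. It contains the LP region of the first child. Every integer solution of the equations has $u(Ax-b)<0$, so $Q$ misses their convex hull. Proposition 1 and Lemma 1 give the tree. ■

**Corollary 1** *Consider an integer program with bounded variables, a rational objective, and $d$ linear constraints with integer data whose coefficients have modulus at most $C\ge2$. Some tree of depth $O(d^5\log^2(dC))$ has bound equal to its optimal value.*

**Proof.** Scale the objective $h$ to be integer, and add slacks. If the optimal value $\theta$ is finite, branch on $hx\le\theta-1$ and apply Proposition 1 to that side. If the program is infeasible, apply Proposition 1 at the root. ■

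**Remark 1** *Take $d=1$ in Theorem 1, and suppose an enumeration with $T$ leaves proves a bound by solving a surrogate dual at each leaf. Its branching constraints may be aggregated or, if they are bounds on variables, kept in $X$. Applying the theorem at each leaf proves the same bound with $T\cdot C^{O(\log C)}$ linear programs. For fixed $C$, surrogate bounds thus save at most a constant factor over the best LP-based tree.*

## 4 Analysis for Arbitrary Costs

Rounding the costs to integers would bring back a dependence on the number of variables. We instead construct seven integer rows whose values determine the problem up to a small error.

Throughout this section $X$ is simple and $\Gamma=1$. We take $\varepsilon=1/E$, where $E$ is an integer larger than a suitable absolute constant. Suppose that $v^*:=\min\{cx\mid x\in X,\ ax\ge\beta\}$ is finite. Our aim is to refute

$$Q:=\{x\in\operatorname{conv}X\mid ax\ge\beta,\ cx\le v^*-\varepsilon\},$$

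which we may assume is nonempty.

Let $x^*$ be an optimal vertex of the LP relaxation, with multiplier $\lambda\ge0$. Then $cx^*\le v^*-\varepsilon$, so $x^*\notin X$. Since $x^*$ is on an edge of $\operatorname{conv}X$, it lies between two points $z,z'\in X$ that differ in one choice or by one unit. Both minimize $r:=c-\lambda a$ over $\operatorname{conv}X$, and one of them is feasible. Hence $v^*\le cx^*+1$. Also $\lambda>0$, since otherwise both points would cost $cx^*$. Rescale $(a,\beta)$ so that $\lambda=1$. Then

$$cx-cx^*=(ax-\beta)+r(x-x^*).\tag{2}$$

If $z$ and $z'$ differ in an interval variable, branch between them. Treat each child separately, and let $z$ be the point in the current child. If they differ in a multiple choice block, call its slot *critical*.

Use standard coordinates $y\in Y$ at $z$, and let $w$ be the displacement of the continuous variables from $z$. Then $|c_e|\le1$, $r_e\ge0$ and $rw\ge0$. By (2), all points of $Q$ satisfy

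$$ry\le1,\qquad rw\le1,\qquad|cy+cw|\le2.$$

A *move* is a pair $(y,w)$ in which $y\in Y$ is integer and avoids the critical slot, and $w$ keeps the continuous variables in their polytope. Applying a move to either $z$ or $z'$ gives a point of the original set $X$.

**Lemma 6** *Let $x^1,\dots,x^k$ be moves all of whose subsums are moves. If $|cx^i|\le\varepsilon/3$ for all $i$ and $\sum_irx^i\le1$, then $\sum_i|cx^i|<18E$.*

**Proof.** Suppose not. Then the moves whose costs have one of the two signs have total absolute cost at least $9E$. From these we can form $3E$ disjoint batches, each of absolute cost in $[2,3)$. One batch has total $r$-value at most $\varepsilon/3$.

Call $cx-cx^*$ the excess of $x$. One of $z,z'$ has excess in $[-1,0]$. The other is feasible and has excess in $[\varepsilon,1]$. Apply the moves of the batch one at a time, starting from the former point if their costs are positive and from the latter otherwise. Some point reached has excess in $[\varepsilon/3,\varepsilon)$. By (2) this point is feasible, and it costs less than $v^*$, a contradiction. ■

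We apply this lemma to fractional points through the following *rounding step*. Let $y\in Y$ satisfy $ry\le1$, and fix two further linear functions. Spread $y$ over the slots. Pass to a vertex among the points that use only options in the support of $y$ and have the same values of $r$ and the two functions. Erase the critical slot and the at most three fractional slots. The result is a move $\hat y$ with $r\hat y\le1$. Each of the two functions has changed by at most four times the largest modulus of its coefficients.

On $Q$ we obtain

$$|cy|\le20E,\qquad\sum_{e:\,|c_e|\le\varepsilon/6}|c_e|y_e\le20E.\tag{3}$$

For the first inequality, apply Lemma 6 to many equal fractions of $w$, which gives $|cw|<18E$. For the second, erase the other options, round, and apply Lemma 6 to the single units of $\hat y$.

**Definition 2** *A* scale *is a number $\delta=2^{-k}\delta_0$, where $k\ge0$ is an integer and $\delta_0:=E^{-12}$. Put $M:=24E/\delta$. The set $R(\delta)$ consists of the option costs $t$ such that at least $M$ noncritical slots have an option $e$ with $r_e\le1/M$ and $|c_e-t|\le\delta$. The scale is* two-sided *if $R(\delta)$ has an element above $\varepsilon/6$ and an element below $-\varepsilon/6$.*

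The sets $R(\delta)$ shrink as $\delta$ decreases, and are eventually empty. Put $\ell:=12E^4$. Sums of elements of $R(\delta)$ may contain repetitions.

**Lemma 7** *For every scale $\delta$:*

1. *on $Q$ we have $\sum_{e:\,c_e\notin R(\delta)}y_e\le(E/\delta)^{O(1)}$;*
2. *if a sum of at most $\ell$ elements of $R(\delta)$ has modulus at most $\varepsilon/6$, then it has modulus at most $2\ell\delta$.*

**Proof.** The options with $r_e>1/M$ contribute at most $M$, and the critical slot at most $1$. Divide $[-1,1]$ into $2/\delta$ intervals of length $\delta$. If an interval contains an option cost outside $R(\delta)$, then the remaining options with cost in that interval occupy fewer than $M$ slots. The sum in part 1 is thus at most $M+1+2M/\delta$.

Suppose a sum violates part 2. Form $M/\ell$ moves, each with one option per term of the sum, chosen as in Definition 2. At most $M$ slots are needed, so they can all be distinct. Each move has absolute cost in $[\ell\delta,\varepsilon/3]$. The total absolute cost is at least $M\delta=24E$, and the total $r$-value is at most $1$. This contradicts Lemma 6. ■

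**Lemma 8** *If $\delta_0$ is two-sided, there is $\gamma_0\in(\varepsilon/12,1]$ such that every element of $R(\delta_0)$ is within $\eta:=25E^{-5}$ of $\gamma_0\mathbb Z$.*

**Proof.** Let $t\in R(\delta_0)$ be nonzero, and take $t'\in R(\delta_0)$ of the opposite sign with $|t'|>\varepsilon/6$. Form a list of $12E$ terms, each $t$ or $t'$, whose partial sums stay in $[-1,1]$. Two partial sums, counting the empty one, are within $\varepsilon/6$. The terms between them must include $t$. By Lemma 7 their sum has modulus at most $24E^{-8}$. So $-t$ is within $24E^{-8}$ of a sum of fewer than $12E$ elements of $R(\delta_0)$.

Replacing each subtracted term in this way, and using Lemma 7 again, gives:

> $(*)$ A signed sum of at most $E^3$ elements of $R(\delta_0)$ with modulus at most $\varepsilon/12$ has modulus at most $\eta$.

Let $\gamma_0$ be the least value above $\varepsilon/24$ of a signed sum of at most $24E$ elements of $R(\delta_0)$. Then $\gamma_0\le1$, and $(*)$ gives $\gamma_0>\varepsilon/12$.

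For $t\in R(\delta_0)$, subtract from $t$ the nearest multiple of $\gamma_0$. The remainder $\sigma$ satisfies $|\sigma|\le\gamma_0/2$, and is a signed sum of at most $1+288E^2\le E^3$ terms. Suppose $|\sigma|>\eta$, so that $|\sigma|>\varepsilon/12$.

While the sum has more than $24E$ terms, order it so that its partial sums lie in $[-1,1]$. Delete the terms between two partial sums that are within $\varepsilon/12$. By $(*)$, all these deletions together change the value by at most $E^3\eta<\varepsilon/24$. In particular the value stays in $[-1,1]$, so the ordering is always possible. We end with a signed sum of at most $24E$ terms whose modulus lies strictly between $\varepsilon/24$ and $\gamma_0$. This contradicts the choice of $\gamma_0$. ■

**Lemma 9** *The option costs can be written as $c_e=\gamma\pi_e+\rho_e$, with $\gamma\in[0,1]$ and integers $|\pi_e|\le H:=12E$, so that on $Q$*

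$$|\pi y|\le E^{O(1)},\qquad\sum_{e:\,|\rho_e|>\tau}y_e\le(E/\tau)^{O(1)}\quad\text{for all }\tau\in(0,1].$$

**Proof.** If $\delta_0$ is not two-sided, put $\pi=0$ and $\gamma=0$. Otherwise let $\pi(t)$ be the nearest integer to $t/\gamma_0$. Take $t_+>\varepsilon/6$ and $t_-<-\varepsilon/6$ in $R(\delta)$ for the smallest two-sided scale $\delta$, and put $\gamma:=t_+/\pi(t_+)$. In both cases write $\rho(t):=t-\gamma\pi(t)$, $\pi_e:=\pi(c_e)$ and $\rho_e:=\rho(c_e)$.

When $\delta_0$ is two-sided, Lemma 8 gives:

> $(**)$ A sum of at most $2H+1$ elements of $R(\delta_0)$ whose $\pi$-values add to zero has modulus at most $\varepsilon/6$.

We first prove the second estimate. Let $\delta$ be two-sided and $t\in R(\delta)$. If $\pi(t)\le0$, apply $(**)$ and Lemma 7 to

$$\pi(t_+)\,t+|\pi(t)|\,t_+=\pi(t_+)\rho(t).$$

This gives $|\rho(t)|\le2\ell\delta$, in particular for $t=t_-$. If $\pi(t)>0$, apply them instead to

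$$|\pi(t_-)|\,t+\pi(t)\,t_-=|\pi(t_-)|\rho(t)+\pi(t)\rho(t_-).$$

This gives $|\rho(t)|\le2\ell\delta(H+1)$.

Now let $\delta$ not be two-sided. Elements of $R(\delta)$ of modulus at most $\varepsilon/6$ have modulus at most $2\ell\delta$, so $\pi(t)=0$ and $|\rho(t)|\le2\ell\delta$. The other elements all have the same sign. By (3) and Lemma 7, the coordinates $y_e$ with these costs have sum at most $(E/\delta)^{O(1)}$ on $Q$.

At every scale, therefore, the coordinates with $|\rho_e|>2\ell\delta(H+1)$ have sum at most $(E/\delta)^{O(1)}$. Taking the largest scale with $2\ell\delta(H+1)\le\tau$ proves the second estimate.

For the first estimate we may assume that $\delta_0$ is two-sided. Given a point of $Q$, erase the options with cost outside $R(\delta_0)$, and apply the rounding step with the functions $c$ and $\pi$. Both $|c\hat y|$ and $|\pi\hat y-\pi y|$ are at most $E^{O(1)}$.

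Repeatedly remove from $\hat y$ a minimal nonempty set of units with $\pi$-sum zero. By Lemma 2, $(**)$ and Lemma 6, this changes the cost by less than $18E$ in total. No remaining unit has $\pi_e=0$. Moreover, one sign of $\pi_e$ occurs fewer than $H^2$ times. Otherwise a positive value and a negative value would each occur $H$ times, giving another zero sum.

Each remaining cost has the sign of $\pi_e$ and modulus in $[\varepsilon/24,1]$. Hence at most $E^{O(1)}$ units remain, and $|\pi\hat y|\le E^{O(1)}$. ■

**Lemma 10** *There is an integer matrix $G$ with seven rows whose entries, and whose values $Gy$ on $Q$, are bounded in modulus by $E^{O(1)}$, and which has the following property. Let $y^0,y^1\in Y$ be integer, with $Gy^0=Gy^1=Gy$ for some $(y,w)\in Q$. Then the slots where $y^0$ and $y^1$ differ can be partitioned so that switching from $y^0$ to $y^1$ on any one part changes the cost by at most $\varepsilon/2$ in modulus.*

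**Proof.** Put $\tau_0:=E^{-4}$. For $i=0,\dots,3$, let $N_i$ be a positive integer bound from Lemma 9 for the threshold $\tau_i$, and put $\tau_{i+1}:=1/(E^5N_i)$. Choose the $N_i$ nondecreasing. They are all $E^{O(1)}$. Define

$$\psi_i(\rho):=\operatorname{sign}(\rho)\max\{|\rho|-\tau_i,0\}.$$

The rows of $G$ are:

- the vector $\pi$;
- for $i=0,1,2,3$, the indicator of the options with $|\rho_e|>\tau_i$;
- for $i=1,3$, the nearest integers to $E^2N_i\psi_i(\rho_e)$.

The size bounds follow from Lemma 9. Each of $y^0,y^1$ uses at most $N_i$ units with $|\rho_e|>\tau_i$. Consequently

$$\Big|\sum_e\psi_i(\rho_e)(y^1_e-y^0_e)\Big|\le E^{-2}\qquad(i=1,3).\tag{4}$$

Call a slot where the two points differ a *change*. For a set $T$ of changes, let $\pi(T)$ and $\rho(T)$ be its contributions to $\pi(y^1-y^0)$ and $\rho(y^1-y^0)$. Call $T$ *balanced* if $\pi(T)=0$. In that case its effect on the cost is $\rho(T)$. Call a change *big* if it involves an option with $|\rho_e|>\tau_0$. There are at most $2N_0$ big changes.

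The set of all changes is balanced. By Lemma 2, every balanced set splits into balanced sets of at most $4H+1$ changes. Any of these with no big change has $|\rho(T)|=O(E^{-3})$. It therefore suffices to find one balanced set that contains all big changes and has $\rho$-value $O(E^{-2})$.

*Claim.* Let $i\in\{1,3\}$ and $1\le q\le4H^2$. Let $J$ contain all big changes, with $\tau_i|J|=O(E^{-2})$. Then there is a set $T$ of changes outside $J$, each involving an option with $|\rho_e|>\tau_i$, such that $q$ divides $\pi(T)$ and $|\rho(J\cup T)|=O(E^{-2})$.

To prove this, assume by symmetry that $\rho(J)\ge0$. Since $|\psi_i(\rho)-\rho|\le\tau_i$, the changes outside $J$ contribute at most $-\rho(J)+O(E^{-2})$ to the sum in (4). Let $T_0$ consist of those whose contribution is negative. Each involves an option with $|\rho_e|>\tau_i$. The function $\psi_i$ is nondecreasing and 1-Lipschitz, so each such change has a $\rho$-value at least as negative as its contribution. Thus

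$$\rho(T_0)\le-\rho(J)+O(E^{-2}).$$

Among any $q$ integers, some nonempty subset has a sum divisible by $q$. So, apart from fewer than $q$ changes, $T_0$ splits into sets of at most $q$ changes with $\pi$-value divisible by $q$. Each of these sets, and the leftover, has $\rho$-value of modulus at most $2q\tau_0=O(E^{-2})$. Adding the sets one at a time until $\rho(J)$ is cancelled, or until none is left, proves the claim.

Now split all changes into balanced sets of at most $4H+1$ elements. Let $J_1$ be the union of those containing a big change. It is balanced, and $|J_1|=O(EN_0)$. Call a change *flat* if it involves only options with $|\rho_e|\le\tau_2$.

*Case 1: there are integers $p'>0>p''$, each of which is the $\pi$-value of at least $4HN_1$ flat changes outside $J_1$.* Apply the claim to $J_1$ with $i=1$ and $q=p'|p''|$. The set $T$ contains no flat change. It has at most $2N_1$ elements, so $|\pi(T)|\le4HN_1$. We can therefore balance $J_1\cup T$ by adding at most $4HN_1$ flat changes of value $p'$ or $p''$. This alters its $\rho$-value by at most $8HN_1\tau_2=O(E^{-4})$.

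*Case 2: there are no such integers.* For one of the two signs, at most $|J_1|+2N_2+8H^2N_1=O(E^2N_2)$ changes have a $\pi$-value of that sign. All $\pi$-values add to zero, so only $O(E^3N_2)$ of them are nonzero. Let $J_3$ consist of these changes and the big ones. Apply the claim to $J_3$ with $i=3$ and $q=1$. The set $J_3\cup T$ is balanced, because it contains every change with nonzero $\pi$-value. ■

We can now prove the main result.

**Theorem 2** *Let $X$ be simple, let $A,b,c$ be real with $v(SD)$ finite, and let $\Gamma$ be as in Section 1. For every $\varepsilon\in(0,1/2]$, some tree of depth $O(\log^2(1/\varepsilon))$ has bound at least $v(SD)-\varepsilon\Gamma$. The implied constant is absolute.*

**Proof.** Scale so that $\Gamma=1$. It suffices to reach $v(SD)-2\varepsilon$ when $\varepsilon=1/E$ and $E$ is a large integer. Choose $u\ge0$ with $v^*:=v(SR(u))>v(SD)-\varepsilon$, and put $a:=uA$ and $\beta:=ub$. A tree refuting $Q$ then has the required bound.

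After the possible initial branching, fix $t=Gy$ for the matrix of Lemma 10. This takes $O(\log E)$ levels. Let $Q_t$ be the projection of $Q\cap\{Gy=t\}$ onto the $y$-variables. Let $F_t$ be the set of integer points of $Y$ with $Gy=t$. We show that $Q_t$ is disjoint from $\operatorname{conv}F_t$.

Suppose $(y,w)\in Q$ and $y\in\operatorname{conv}F_t$. Minimize $cy'$ over $y'\in\operatorname{conv}F_t$ subject to $ay'\ge ay$. Some minimizer lies on a segment between two points $y^0,y^1\in F_t$. By Lemma 10, $y^1-y^0=\sum_jg^j$, where $|cg^j|\le\varepsilon/2$ and $y^0$ plus any subsum is an integer point of $Y$.

Next minimize $cy'$ over the points $y'=y^0+\sum_j\mu_jg^j$ with $0\le\mu_j\le1$ and $ay'\ge ay$. The minimum is at most $cy$, and a basic solution has at most one fractional $\mu_j$. Round it in a direction that does not decrease $ay'$. We obtain an integer $\hat y\in Y$ with $a\hat y\ge ay$ and $c\hat y\le cy+\varepsilon/2$. Then $(\hat y,w)$ represents a feasible point of cost at most $v^*-\varepsilon/2$, a contradiction.

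Restore the deleted multiple choice coordinates, giving them zero columns in $G$. Proposition 1 with $d=7$ and $C=E^{O(1)}$ refutes $Q_t$ in depth $O(\log^2E)$. ■

## 5 Lower Bounds

We use two published results. Each concerns systems of inequalities in $p$ binary variables, with coefficients in $\{0,\pm1\}$ and integer right-hand sides, that have no integer solution.

- Beame et al. [1] give systems whose LP regions need depth $\Omega(p/\log^2p)$ to refute. They are Tseitin formulas on bounded degree graphs composed with a fixed gadget, so they have $O(p)$ rows of bounded support.
- Gläser and Pfetsch [7, Theorem 5] give systems with polynomially many rows for which every refuting tree has $2^{p^{\Omega(1)}}$ leaves.

**Proposition 2** *There are programs in which $X$ is an integer box, with the following properties.*

1. *For arbitrarily large $C$, a program with one constraint and integer costs of modulus at most $C$ needs depth $\Omega(\log C/(\log\log C)^2)$ to reach $v(SD)-\tfrac12$. Thus Theorem 2 needs depth $\Omega(\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2)$ for arbitrarily small $\varepsilon$.*
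2. *For arbitrarily large $n$, a program with $n$ variables, two constraints, zero-one costs and optimal value $1$ needs $2^{n^{\Omega(1)}}$ leaves to reach any positive bound.*

**Proof.** Take one of the systems above, say $Dx\ge f$, with $q$ rows of support at most $k$. Its LP region is nonempty. After discarding rows valid on the whole cube, we have $|D_ix-f_i|\le k$ on the cube. Add integer slacks $s_i\in[0,k]$, and form the equation

$$\sum_{i=1}^q(2k+1)^{i-1}(D_ix-f_i-s_i)=0.$$

Write it as $a\xi=\beta$, where $\xi=(x,s)$. At an integer solution every bracket vanishes, since each has modulus below $2k+1$. So there is no integer solution. By Lemma 1, a tree refuting the continuous solutions of the equation yields a tree of the same shape refuting the original system.

For part 1, use the systems of [1] and the program $\min\{a\xi\mid a\xi\ge\beta\}$. It is feasible, and $v(SD)\ge\beta+1$. Its costs are bounded by some $C=2^{\Theta(p)}$. Any tree with bound above $\beta$ refutes the equation. For the statement about Theorem 2, take $\Gamma=C$ and $\varepsilon=1/(2C)$.

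For part 2, use the systems of [7]. Minimize a binary variable $t$ subject to $a\xi+Mt\ge\beta$ and $-a\xi+Mt\ge-\beta$, with $M$ large. The optimal value is $1$. A tree with positive bound refutes the equation on setting $t=0$. ■

In part 2, the dual with two surrogate constraints [8, 14] is exact. Hence Theorems 1 and 2 do not extend beyond a single surrogate constraint.

## 6 Future Work

A quadratic gap remains between the upper and lower bounds on depth. In particular, we do not know whether a number of leaves polynomial in $1/\varepsilon$ always suffices. It would also be useful to extend Theorem 2 to the side constraints allowed in Theorem 1. Our constants are large, and whether the rows of Lemma 10 lead to a practical branching rule is a question for experiment.

## 7 Appendix

**Proof of Lemma 1.** For part 1, substitute $\Phi(x)$ in every disjunction. For part 2, bisect the integer range of each row in turn. After $O(\log B)$ levels per row, each node either fixes that row to an integer or misses $Q$. For part 3, scale $(h,\theta)$ so that $h$ is integer, and use $hx\le\lceil\theta\rceil-1\ \vee\ hx\ge\lceil\theta\rceil$. ■

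**Proof of Lemma 2.** By the Steinitz lemma [10], vectors in $\mathbb R^d$ of norm at most $\Delta$ with sum zero can be ordered so that every partial sum has norm at most $d\Delta$. In part 1, the nonempty partial sums are distinct integer points of $[-d\Delta,d\Delta]^d$, so there are at most $K$ of them. For part 2, delete nonempty sublists with sum zero until none is left. Then append $-s$ and apply part 1. ■
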